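# Minimax Bias in Estimating Neural Net Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial networks (GANs) evaluate the neural net distance on minibatches. Averaging over minibatches removes the variance of an estimator but leaves its bias. It is known that the plug-in estimator has the minimax error rate $k^{-1/2}$, where $k$ is the smaller sample size. This paper asks whether its *bias* is also optimal, when competing estimators may have arbitrarily large variance. The answer depends on the activation. For sigmoid, tanh and softplus networks on bounded data, the minimax bias has order exactly $k^{-1}$. For Frobenius-bounded ReLU networks of any fixed depth, it has order exactly $k^{-1/2}$ once the input dimension exceeds a constant multiple of $k$. Our main result is that nearly the same obstruction occurs in fixed dimension: for every $\delta>0$ there is a dimension in which every estimator has bias $\Omega(k^{-1/2-\delta})$, even for a single ReLU neuron. The loss $\delta$ is unavoidable, since in dimension $h$ we construct an estimator with bias $O(k^{-1/2-1/(2h+2)}\log k)$.

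## 1 Introduction

A GAN compares a target distribution $\mu$ with a generated distribution $\nu$ through a class $\mathcal F_{nn}$ of discriminator networks. The resulting integral probability metric (IPM),

$$d_{\mathcal F_{nn}}(\mu,\nu)=\sup_{f\in\mathcal F_{nn}}\left|\mathbb E_\mu f-\mathbb E_\nu f\right|,\tag{1}$$

is the neural net distance of Arora et al. [1]. Ji and Liang [12] studied its estimation from $n$ samples of $\mu$ and $m$ samples of $\nu$. With $k=\min\{n,m\}$, they showed that the plug-in estimator $d_{\mathcal F_{nn}}(\hat\mu_n,\hat\nu_m)$ has error of order $k^{-1/2}$, and that every estimator incurs an error of this order.

This settles what can be learned from one batch. Training, however, uses many batches, and the quantity being optimized is the *expectation* of the batch estimate. The plug-in estimator has bias of order $k^{-1/2}$, which further batches do not reduce. An estimator with smaller bias and larger variance would eventually be more accurate. This raises a question that the minimax error does not answer:

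> How small can the bias of an estimator of the neural net distance be, if its variance is unrestricted?

There are reasons to expect the answer $k^{-1}$. The lower bound of [12] uses Le Cam's two-point method, and a bound of that kind can be met by variance alone. For the maximum mean discrepancy (MMD), the minimax error is also $k^{-1/2}$ [20], yet the bias can be reduced to order $k^{-1}$ in every dimension. We show that this expectation is right for analytic activations and wrong for ReLU.

### 1.1 Our Contribution

- In Section 3.1, we prove two lower bounds for ReLU networks of any depth and width. Under Frobenius norm constraints, the bias is at least of order $k^{-1/2}$ when the input dimension $h$ is at least a constant multiple of $k$. Under either norm constraint of [12], it is at least of order $k^{-1/2-\delta}$ in a dimension that depends only on $\delta$. Both bounds hold even if the distribution with more samples is known.

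- In Section 3.2, we construct estimators with smaller bias than the plug-in estimator. For every fixed architecture with Lipschitz activations, the bias can be reduced by a factor $k^{-1/(2h+2)}\log k$. For analytic activations and bounded data, it can be reduced to the optimal order $k^{-1}$.

- In Section 3.3, we compare the bounds. For ReLU networks, the best exponent exceeds $1/2$ in every fixed dimension and tends to $1/2$ as the dimension grows.

- In Section 3.4, we outline the proof of the fixed-dimension lower bound. Its main device stores $N$ bits in a distribution that depends *quadratically* on them. The neural net distance then evaluates a hard Boolean function of these bits with a margin close to $N^{-1/2}$.

### 1.2 Related Work

**Estimation of IPMs.** Minimax lower bounds on the error are known for the neural net distance [12], for kernel discrepancies [9, 20], and for Besov IPMs [16]. These results do not separate bias from variance.

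**Bias of minibatch objectives.** Bellemare et al. [3] showed that sample Wasserstein gradients are biased. The closest earlier result we know is due to Bińkowski et al. [4], who proved that an IPM has no unbiased estimator. Their argument restricts the IPM to a segment of distributions. Combined with Bernstein's theorem on approximating $|t|$, it gives a bias lower bound of order $k^{-1}$, and we use it in this way in Theorem 4. We know of no stronger earlier bound for the neural net distance. The link between bias and polynomial approximation is classical in functional estimation; see [8, 13].

**Approximate degree.** Theorem 1 uses the local independence of random parity constraints, an idea familiar from property testing [5]. Theorem 2 uses the hardness amplification of Bun and Thaler [7] and Bun, Kothari and Thaler [6], together with a variant of Špalek's dual polynomial [19]. Sherstov [18] proved that DNF formulas of constant width can have nearly linear approximate degree. We need such a formula with a particular product structure, so we give a self-contained proof, but we do not claim the nearly linear degree bound as new. Our use of squared Fourier amplitudes is inspired by the polynomial method for quantum queries [2]. Writing a sinusoid as a mixture of ReLU units is standard [14].

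### 1.3 Notations

We write $[q]=\{1,\dots,q\}$, $t_+=\max\{t,0\}$, and $\delta_{\mathbf x}$ for a point mass. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\|\mathbf W\|_{1,\infty}$ is the largest $\ell_1$ norm of a row of $\mathbf W$. The restriction of a vector $\mathbf a$ to an index set $I$ is $\mathbf a_I$. Positive constants $c,C$ may change from line to line.

For a signed measure $\rho$, we put

$$\mathcal A\rho(\mathbf w)=\int|\mathbf w^T\mathbf x|\,\rho(\mathrm d\mathbf x).$$

If $\rho$ is symmetric under $\mathbf x\mapsto-\mathbf x$, then $\int(\mathbf w^T\mathbf x)_+\,\mathrm d\rho=\frac12\mathcal A\rho(\mathbf w)$.

The approximate degree $\widetilde{\deg}(F)$ of $F:\{0,1\}^N\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $F$ at every input.

## 2 Preliminaries and Problem Formulations

### 2.1 Neural Net Distance

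We work in the setting of [12]. The class $\mathcal F_{nn}$ consists of the networks

$$\mathbf x\in\mathbb R^h\longmapsto\mathbf w_d^T\sigma_{d-1}\big(\mathbf W_{d-1}\sigma_{d-2}(\cdots\sigma_1(\mathbf W_1\mathbf x))\big)$$

of depth $d\ge2$, with given widths and entrywise Lipschitz activations $\sigma_i$. There are two parameter sets:

- $\mathcal W_F$, where $\|\mathbf W_i\|_F\le M(i)$ and $\|\mathbf w_d\|\le M(d)$;
- $\mathcal W_{1,\infty}$, where $\|\mathbf W_i\|_{1,\infty}\le M(i)$ and $\|\mathbf w_d\|_1\le M(d)$.

Let $M=\prod_{i=1}^dM(i)$. We write $\|\cdot\|_*$ for the $\ell_2$ norm in the first case and the $\ell_1$ norm in the second.

There are also two distribution classes. The class $\mathcal P_{\rm B}$ contains all distributions supported in $\{\|\mathbf x\|\le\Gamma\}$. The class $\mathcal P_{\rm uB}$ contains the distributions with unbounded support that satisfy $\|\mathbb E\mathbf x\|\le\Gamma$ and $\mathbb Ee^{\mathbf a^T(\mathbf x-\mathbb E\mathbf x)}\le e^{\Gamma^2\|\mathbf a\|^2/2}$ for all $\mathbf a$.

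### 2.2 Minimax Bias Problem

An estimator $\hat d$ is a measurable, possibly randomized, function of $n$ i.i.d. samples from $\mu$ and, independently, $m$ i.i.d. samples from $\nu$. We require only that it be integrable for all $\mu,\nu\in\mathcal P$. The *minimax bias* is

$$\mathcal B_{n,m}(\mathcal P)=\inf_{\hat d}\sup_{\mu,\nu\in\mathcal P}\left|\mathbb E_{\mu,\nu}\hat d-d_{\mathcal F_{nn}}(\mu,\nu)\right|.\tag{2}$$

Since (1) is symmetric, we may assume that $k=n\le m$.

A family of distributions $\mu_z$, indexed by $z\in\{0,1\}^N$ or $\{-1,1\}^N$, has *degree $r$* if

$$\mu_z=\sum_{|J|\le r}\eta_J\prod_{j\in J}z_j$$

for some finite signed measures $\eta_J$.

**Lemma 1.** *If $\mu_z\in\mathcal P$ is a family of degree $r$ and $\nu\in\mathcal P$ is fixed, then $z\mapsto\mathbb E_{\mu_z,\nu}\hat d$ is a polynomial of degree at most $rk$.*

*Proof.* The multilinear expansion of $\mu_z^k\times\nu^m$ in $z$ has degree at most $rk$. Each coefficient is a finite linear combination of the measures $\mu_{z'}^k\times\nu^m$, so $\hat d$ can be integrated term by term. ∎

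We use two normalizations in the lower bounds. ReLU networks are positively homogeneous, so we may take $M=\Gamma=1$. Also, padding the data with zero coordinates leaves the distance unchanged, so a lower bound in one dimension holds in all larger dimensions.

## 3 Main Results

### 3.1 Minimax Lower Bounds

We begin with the case in which the dimension is large compared with the batch size.

**Theorem 1 (high dimension).** *Suppose that all activations are ReLU, the parameter set is $\mathcal W_F$, and $h\ge5\cdot10^5k$. Then, for an absolute constant $c>0$ and all depths and widths,*

$$\mathcal B_{n,m}(\mathcal P_{\rm B})\ge c\,\Gamma M\,k^{-1/2}.$$

The proof is in Appendix A. It uses a discriminator with more parameters than there are samples. The next theorem shows that nearly the same bound holds for one fixed architecture as $k\to\infty$.

**Theorem 2 (fixed dimension).** *For every $\delta\in(0,1/2)$ there are $c_\delta>0$ and $h_\delta\le\exp(C\log^2(1/\delta))$, with $C$ absolute, such that the following holds. Suppose that all activations are ReLU and $h\ge h_\delta$. Then, for either parameter set, for $\mathcal P\in\{\mathcal P_{\rm B},\mathcal P_{\rm uB}\}$, and for all depths, widths and sample sizes,*

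$$\mathcal B_{n,m}(\mathcal P)\ge c_\delta\,\Gamma M\,k^{-1/2-\delta}.$$

One can also try to remove bias by using a random, unbounded batch size. Theorem 2 forces that size to be heavy-tailed.

**Corollary 1.** *In the setting of Theorem 2, suppose that a procedure draws pairs of samples until a stopping time $K$ and returns an estimate $\hat d$. Suppose that $\hat d$ is unbiased on $\mathcal P$ and $\sup_{\mu,\nu}\mathbb E\hat d^{\,2}\le V$. Then, for all $k\ge1$,*

$$\sup_{\mu,\nu\in\mathcal P}\mathbb P(K>k)\ge\frac{(c_\delta\Gamma M)^2}{V}\,k^{-1-2\delta}.$$

Indeed, $\hat d\,\mathbf 1\{K\le k\}$ uses only $k$ pairs, and by Cauchy–Schwarz its bias is at most $\sqrt{V\,\mathbb P(K>k)}$.

### 3.2 Polynomial Approximation-based Upper Bounds

In this subsection the class $\mathcal F_{nn}$ is fixed, with either parameter set. Constants may depend on this class, including $h$, and on $\Gamma$.

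**Theorem 3 (Lipschitz activations).** *For $\mathcal P\in\{\mathcal P_{\rm B},\mathcal P_{\rm uB}\}$ and $k\ge2$,*

$$\mathcal B_{n,m}(\mathcal P)\le C\,k^{-\frac12-\frac1{2h+2}}\log k.$$

**Theorem 4 (analytic activations).** *Suppose that all activations are real analytic on $\mathbb R$, as sigmoid, tanh and softplus are. Suppose also that some $f\in\mathcal F_{nn}$ is nonconstant on $\{\|\mathbf x\|\le\Gamma\}$. Then*

$$c\,k^{-1}\le\mathcal B_{n,m}(\mathcal P_{\rm B})\le C\,k^{-1}.$$

Both proofs are in Appendix C.

### 3.3 Optimality of the Plug-in Estimator and Discussions

For ReLU networks on $\mathcal P_{\rm B}$, integrating the tail bound of [12, Theorem 4] gives

$$\mathbb E\left|d_{\mathcal F_{nn}}(\hat\mu_n,\hat\nu_m)-d_{\mathcal F_{nn}}(\mu,\nu)\right|\le C\,\Gamma M\sqrt{d/k}\tag{3}$$

for $\mathcal W_F$. For $\mathcal W_{1,\infty}$, the same holds with $d+\log h$ in place of $d$. Combining (3) with Theorems 1 and 2 gives the following.

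**Corollary 2.** *Consider ReLU networks of a fixed depth and arbitrary widths.*

**(I)** *For $\mathcal W_F$ and $h\ge5\cdot10^5k$, we have $\mathcal B_{n,m}(\mathcal P_{\rm B})=\Theta(\Gamma Mk^{-1/2})$.*

**(II)** *Suppose that $h\to\infty$ as $k\to\infty$, however slowly. For $\mathcal W_{1,\infty}$, suppose also that $\log h=k^{o(1)}$. Then $\mathcal B_{n,m}(\mathcal P_{\rm B})=\Gamma Mk^{-1/2+o(1)}$.*

*The plug-in estimator attains both rates.*

We make four further remarks.

- In fixed dimension, the plug-in estimator is not optimal for bias. If $\mu=\nu$ is uniform on two points that $\mathcal F_{nn}$ separates, its bias is of order $k^{-1/2}$, and Theorem 3 does better. By Theorem 2, the possible gain in the exponent for ReLU networks vanishes as $h$ grows.

- MMD behaves differently. For a kernel bounded by one, $\mathrm{MMD}^{2j}$ has an unbiased estimator based on $2j$ samples from each distribution. An even polynomial of degree at most $k$ approximates $|t|$ on $[-2,2]$ within $C/k$. Hence the bias can be made $O(1/k)$ in every dimension.

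- The dimension $h_\delta$ is very large, but the rate $k^{-1}$ fails much earlier. Appendix B.3 gives the lower bound $k^{-2/3-4/\ell-o(1)}$ whenever $h\ge(\ell+1)(\ell+2)$. The exponent is therefore below $1$ for $h\ge210$, and below $3/4$ for $h\ge2550$.

- We do not determine the exact ReLU exponent in a given dimension, and we do not control the variance of the estimators in Section 3.2. Our lower bounds concern the value of the training objective and make no claim about its minimizer.

### 3.4 Proof Outline for Theorem 2

The proof has three steps.

**Step 1: Reduction to one neuron.** Under the following condition, depth and width do not affect the distance. The proof is in Appendix A.1.

**Theorem 5.** *Let all activations be ReLU, let $\mu,\nu$ have finite first moments, and put*

$$\Delta=\max_{\|\mathbf w\|_*=1}\left\{\mathbb E_\mu(\mathbf w^T\mathbf x)_+-\mathbb E_\nu(\mathbf w^T\mathbf x)_+\right\}.$$

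*If $\mathbb E_\nu(\mathbf w^T\mathbf x)_+\le\Delta$ whenever $\|\mathbf w\|_*=1$, then $d_{\mathcal F_{nn}}(\mu,\nu)=M\Delta$.*

**Step 2: A hard Boolean function with few variables.** A neuron in fixed dimension has a bounded number of weights. We therefore need a hard search problem over a bounded number of variables.

**Definition 1.** A *pattern* $\Pi$ of arity $\ell$ consists of $H$ variables and $S$ scopes $I_1,\dots,I_S\subseteq[H]$, each of size $\ell$, which together cover $[H]$. Given an alphabet size $q$, an input $z$ is a collection of tables $z_s:[q]^{I_s}\to\{0,1\}$, so it has $Sq^\ell$ bits. We set $F_{\Pi,q}(z)=1$ if some $\mathbf a\in[q]^H$ satisfies $z_s(\mathbf a_{I_s})=1$ for all $s$, and $F_{\Pi,q}(z)=0$ otherwise.

**Theorem 6.** *For every integer $t\ge3$, there is a pattern $\Pi$ of arity $\ell=2^t+2t$ with $H\le2^{(t+1)(2t+1)}$ such that $\widetilde{\deg}(F_{\Pi,q})\ge q^{\ell-5}$ for all sufficiently large $q$.*

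The proof is in Appendix B.1.

**Step 3: A quadratic embedding.** Giving each input bit its own atom would produce a margin of only $q^{-\ell}$. We instead place the Fourier coefficients of the tables inside a squared modulus. Parseval's identity keeps the total mass equal to one, and the margin becomes nearly $q^{-\ell/2}$.

**Theorem 7.** *Let $\Pi$ be a pattern of arity $\ell$. Consider ReLU networks with $h=H+1$, $M=\Gamma=1$, and either parameter set. For every $q$ there exist*

- *a distribution $\nu$ and a family $\mu_z$ of degree $2$, all symmetric, in $\mathcal P_{\rm B}$, and different from $\delta_{\mathbf 0}$, and*
- *numbers $\gamma_0$ and $\gamma\ge c_\Pi\,q^{-(\ell+4)/2}$,*

*such that*

$$\frac{d_{\mathcal F_{nn}}(\mu_z,\nu)-\gamma_0}{\gamma}\in\begin{cases}[-S,\,0]&\text{if }F_{\Pi,q}(z)=0,\\ [1/h,\,1]&\text{if }F_{\Pi,q}(z)=1.\end{cases}$$

The proof is in Appendix B.2.

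**Summary.** Take $\Pi$ from Theorem 6, and suppose that $\hat d$ has bias at most $\gamma/(4h)$ on $\mathcal P_{\rm B}$. By Lemma 1, the function $(\mathbb E_{\mu_z,\nu}\hat d-\gamma_0)/\gamma$ is a polynomial of degree at most $2k$ in $z$. It lies in $[-S-1,\frac1{4h}]$ when $F_{\Pi,q}(z)=0$, and in $[\frac3{4h},2]$ otherwise.

By the Weierstrass theorem, some univariate polynomial, depending only on $\Pi$, is within $1/3$ of $0$ on the first interval and within $1/3$ of $1$ on the second. Composing the two polynomials gives

$$\widetilde{\deg}(F_{\Pi,q})\le C_\Pi\,k.\tag{4}$$

This contradicts Theorem 6 if $q=\lceil C'_\Pi k^{1/(\ell-5)}\rceil$ with $C'_\Pi$ large. Hence

$$\mathcal B_{n,m}(\mathcal P_{\rm B})\ge c_t\,k^{-\frac{\ell+4}{2(\ell-5)}}=c_t\,k^{-\frac12-\frac9{2(\ell-5)}}.$$

Since $\ell-5\ge2^t$, taking $t=\lceil\log_2(5/\delta)\rceil$ proves Theorem 2 for $\mathcal P_{\rm B}$.

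For $\mathcal P_{\rm uB}$, multiply each sample by an independent standard Gaussian scalar. The resulting distributions lie in $\mathcal P_{\rm uB}$, and the family still has degree $2$. By symmetry and positive homogeneity, all distances are multiplied by $\sqrt{2/\pi}$. The same argument then applies. ∎

## 4 Conclusion

We studied the smallest bias with which the neural net distance can be estimated from a batch. Unlike the minimax error, this quantity distinguishes between activations. On bounded data it has order $k^{-1}$ for a fixed analytic network. For ReLU networks, the exponent tends to $1/2$ as the dimension grows, and in high dimension the plug-in estimator has optimal bias under Frobenius norm constraints. The exact ReLU exponent in each fixed dimension remains open.

## Appendix A. Proofs of Theorems 5 and 1

### A.1 Proof of Theorem 5

Assign a weight $\pi(g)$ to each hidden neuron $g$. In the first layer, put $\pi((\mathbf w^T\mathbf x)_+)=\|\mathbf w\|_*$. For a later neuron $g=(\sum_ja_jg_j)_+$, put $\pi(g)=\sum_j|a_j|\pi(g_j)$. We claim that every hidden neuron satisfies

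$$\mathbb E_\mu g-\mathbb E_\nu g\le\Delta\,\pi(g)\qquad\text{and}\qquad\mathbb E_\nu g\le\Delta\,\pi(g).\tag{5}$$

In the first layer this follows from the hypothesis, which also gives $\Delta\ge0$.

For the induction step, let $g^+=\sum_j(a_j)_+g_j$ and $g^-=\sum_j(-a_j)_+g_j$. Both are nonnegative, so $g^+-g^-\le g\le g^+$. Hence $\mathbb E_\nu g\le\mathbb E_\nu g^+\le\Delta\pi(g)$, and

$$\mathbb E_\mu g-\mathbb E_\nu g\le(\mathbb E_\mu g^+-\mathbb E_\nu g^+)+\mathbb E_\nu g^-\le\Delta\,\pi(g).$$

Since $g\ge0$, (5) implies $|\mathbb E_\mu g-\mathbb E_\nu g|\le\Delta\pi(g)$.

Let $\boldsymbol\pi_i$ be the vector of weights in layer $i$. Then $\boldsymbol\pi_i=|\mathbf W_i|\boldsymbol\pi_{i-1}$, with absolute values taken entrywise. For $\mathcal W_F$ this gives $\|\boldsymbol\pi_i\|\le\prod_{j\le i}M(j)$, and for $\mathcal W_{1,\infty}$ it gives the same bound on $\|\boldsymbol\pi_i\|_\infty$. In both cases $|\mathbf w_d|^T\boldsymbol\pi_{d-1}\le M$, so $d_{\mathcal F_{nn}}(\mu,\nu)\le M\Delta$.

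Conversely, a network with one active neuron per layer computes $M(\mathbf w^T\mathbf x)_+$ for any $\|\mathbf w\|_*=1$. ∎

### A.2 Proof of Theorem 1

Take $M=\Gamma=1$, $h=5\cdot10^5k$ and $N=10^4h$. For $r\in[N]$ and $j\in[4]$, draw independent uniform indices $i_{rj}\in[h]$ and signs $s_{rj}\in\{-1,1\}$. Put

$$\mathbf X_r=\frac14\sum_{j=1}^4s_{rj}\mathbf e_{i_{rj}},\qquad z_r=-\prod_{j=1}^4s_{rj}.$$

The vector $z$ is uniform on $\{-1,1\}^N$ and independent of the indices. Let $\mu_z$ be the conditional expectation of $\frac1N\sum_r\delta_{\mathbf X_r}$, given the indices and $z$.

For fixed indices, $\mu_z$ is a family of degree $1$ of symmetric distributions on the unit ball. With $\nu=\delta_{\mathbf 0}$, Theorem 5 gives

$$d_{\mathcal F_{nn}}(\mu_z,\nu)=\frac12\max_{\|\mathbf w\|\le1}\mathcal A\mu_z(\mathbf w).$$

**Uniform $z$.** For $\|\mathbf w\|\le1$, write $\mathbf w^T\mathbf X_1=(U+U')/4$, where $U,U'$ are i.i.d. and symmetric with $\mathbb EU^2\le2/h$. Let $G$ be the quantile function of $|U|$. Then

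$$\mathbb E|U+U'|=\mathbb E\max\{|U|,|U'|\}=\int_0^12uG(u)\,\mathrm du\le\frac2{\sqrt3}\sqrt{\mathbb EU^2}.$$

Thus $\mathbb E|\mathbf w^T\mathbf X_1|\le1/\sqrt{6h}$. Jensen's inequality, symmetrization and the contraction principle [15] give

$$\mathbb E\sup_{\|\mathbf w\|\le1}\left\{\mathcal A\mu_z(\mathbf w)-\mathbb E|\mathbf w^T\mathbf X_1|\right\}\le2\,\mathbb E\Big\|\frac1N\sum_r\epsilon_r\mathbf X_r\Big\|\le\frac2{\sqrt N}=\frac{0.02}{\sqrt h},$$

where the $\epsilon_r$ are independent uniform signs. The supremum is nonnegative. By Markov's inequality, with probability at least $1/2$ over the indices,

$$\mathbb E_z\max_{\|\mathbf w\|\le1}\mathcal A\mu_z(\mathbf w)\le\frac{6^{-1/2}+0.04}{\sqrt h}<\frac{0.45}{\sqrt h}.\tag{6}$$

**Local independence.** Call a nonempty set $J\subseteq[N]$ *even* if every index occurs an even number of times in $(i_{rj})_{r\in J,\,j\in[4]}$. If $|J|=t$, a union bound over pairings shows that $J$ is even with probability at most $(4t-1)!!\,h^{-2t}\le(2t/h)^{2t}$. The probability that some set of size at most $k$ is even is therefore at most

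$$\sum_{t=1}^k\Big(\frac{eN}t\Big)^t\Big(\frac{2t}h\Big)^{2t}\le\sum_{t\ge1}\Big(\frac{4e}{50}\Big)^t<\frac12.$$

Fix indices for which (6) holds and no set of size at most $k$ is even.

**Planted $z$.** Draw $\mathbf a$ uniformly from $\{-1,1\}^h$, and set $z_r=\prod_ja_{i_{rj}}$. Every nonconstant multilinear monomial in $z$ of degree at most $k$ has mean zero. By Lemma 1, $\mathbb E_{\mu_z,\nu}\hat d$ has the same average under the planted and uniform laws of $z$.

For planted $z$, the signs defining $\mu_z$ satisfy $\prod_js_{rj}a_{i_{rj}}=-1$. Four signs with product $-1$ sum to $\pm2$. Hence $\mathcal A\mu_z(\mathbf a/\sqrt h)=0.5/\sqrt h$.

By (6), the average distances under the two laws differ by at least $0.025/\sqrt h$. So the bias is at least $0.0125/\sqrt h$ for some $z$. ∎

## Appendix B. Proofs of Theorems 6 and 7

### B.1 Proof of Theorem 6

We first construct two distributions with matching moments and light tails.

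**Lemma 2.** *For integers $q\ge2$ and $r\ge1$, there are finitely supported distributions $\pi_0,\pi_1$ on $\{0\}\cup[1,\infty)$ whose first $r$ moments agree, and which satisfy, for an absolute constant $C$,*

$$\pi_1(\{0\})=0,\qquad\pi_0(\{0\})\ge1-\frac Cq,\qquad\int e^{u/(2qr)}\,\pi_i(\mathrm du)\le1+\frac C{qr}\quad(i=0,1).$$

*Proof.* On the set $\mathcal T=\{0,1,2q\}\cup\{qj^2:j\in[r]\}$, define

$$\psi(u)=\frac{\prod_{v\in\mathcal T\setminus\{0\}}v}{\prod_{v\in\mathcal T\setminus\{u\}}(v-u)}.$$

These are proportional to the weights of a divided difference on $r+3$ nodes. Hence $\sum_u\psi(u)u^j=0$ for $0\le j\le r$.

Direct computation gives $\psi(0)=1$ and

$$\psi(1)=-\frac{2q}{2q-1}\prod_{j=1}^r\frac{qj^2}{qj^2-1},\qquad|\psi(2q)|=\frac1{2q-1}\prod_{j=1}^r\frac{j^2}{|j^2-2|},$$

$$|\psi(qj^2)|=\frac4{(qj^2-1)|j^2-2|}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}.$$

The two products are bounded by an absolute constant. The factorial ratio equals $\prod_{i=1}^j(1-\frac j{r+i})$, which is at most $e^{-j^2/(2r)}$. It follows that

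$$\sum_{u\in\mathcal T}|\psi(u)|\,u\,e^{u/(2qr)}\le C.\tag{7}$$

Put $\pi_0=\psi_+/Z$ and $\pi_1=(-\psi)_+/Z$, where $Z=\sum_u\psi(u)_+\ge1$. These are probability distributions with matching moments, and $\pi_1(\{0\})=0$.

Since $\psi(1)<0$, every nonzero point in the support of $\pi_0$ is at least $q$. So (7) gives $\pi_0(\{0\})\ge1-C/q$. The exponential bound follows from (7) and $e^x\le1+xe^x$. ∎

The next lemma is the amplification step, following the approach of [6, 7].

**Lemma 3.** *Let $\Pi$ have arity $\ell$, $H$ variables and $S$ scopes. There is a pattern $\Pi'$ of arity $\ell+2$, with $H+S(\ell+1)^2$ variables and $S\ell(\ell+1)$ scopes, such that for all large $q$,*

$$\widetilde{\deg}(F_{\Pi',q})\ge\frac{c_\Pi}{\log q}\sqrt{q^\ell\,\widetilde{\deg}(F_{\Pi,q})}.$$

*Proof.* For each $s\in[S]$ and $u\in[\ell+1]$, add a block $J_{s,u}$ of $\ell+1$ new variables. The scopes of $\Pi'$ are the sets $J_{s,u}\cup\{i\}$ with $i\in I_s$. Write $F=F_{\Pi,q}$ and $F'=F_{\Pi',q}$.

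**Encoding lists.** Let $N=q^{\ell+1}$. Suppose that for each $(s,u)$ we have a list of $N$ entries, indexed by positions $\mathbf p\in[q]^{J_{s,u}}$. Each entry is either blank or an element of $[q]^{I_s}$.

Define an input $z'$ of $F'$ by setting $z'_{s,u,i}(\mathbf p,a)=1$ exactly when entry $\mathbf p$ of list $(s,u)$ is not blank and has $i$-th coordinate $a$. Then

$$F'(z')=1\iff\text{there is }\mathbf a\in[q]^H\text{ with }\mathbf a_{I_s}\text{ in list }(s,u)\text{ for all }s,u.\tag{8}$$

Let $P$ approximate $F'$ within $1/10$, with the least possible degree $D\ge1$. Composition with a fixed univariate polynomial shows that $D\le C\,\widetilde{\deg}(F')$. Put

$$L=(\ell+1)\log q,\qquad r=\left\lfloor\frac{q^\ell}{80LD}\right\rfloor.$$

If $r=0$, then $D>q^\ell/(80L)$, and the lemma follows from $\widetilde{\deg}(F)\le Sq^\ell$. So assume that $r\ge1$. We will show that

$$\widetilde{\deg}(F)\le D/r.\tag{9}$$

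Since $D/r\le160LD^2/q^\ell$, this proves the lemma.

**Random lists.** For a nonnegative array $\lambda=(\lambda_{s,u,\mathbf b})$, where $\mathbf b\in[q]^{I_s}$, put $T=L\|\lambda\|_1/N$. When $T\le1$, fill all list entries independently. An entry of list $(s,u)$ equals $\mathbf b$ with probability $L\lambda_{s,u,\mathbf b}/N$, and is blank with the remaining probability. Let $P_1(\lambda)=\mathbb EP(z')$.

Each bit of $z'$ depends on one entry, and the law of each entry is affine in $\lambda$. So $P_1$ is a polynomial of degree at most $D$, and $|P_1|\le2$ when $T\le1$.

When $T>1$, the polynomial $x\mapsto P_1(x\lambda/T)$ is bounded by $2$ on $[0,1]$. The extremal growth property of Chebyshev polynomials [10], applied at $x=T$, gives

$$|P_1(\lambda)|\le2(4T)^D\le2e^{2DT}.\tag{10}$$

**Reducing the degree.** Given an input $z$ of $F$, draw $\lambda_{s,u,\mathbf b}\sim\pi_{z_s(\mathbf b)}$ independently, using Lemma 2. Put $P_2(z)=\mathbb EP_1(\lambda)$.

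The moment $\mathbb E\lambda_{s,u,\mathbf b}^j$ is affine in $z_s(\mathbf b)$, and it is constant if $j\le r$. A monomial of degree at most $D$ has at most $D/r$ exponents that exceed $r$. Hence $\deg P_2\le D/r$.

It remains to show that $|P_2(z)-F(z)|\le1/3$. We split the expectation over $\lambda$ into three events.

*(i) $T>1$.* Let $\theta=q^\ell/(2rL)$, so that $\theta\ge40D$ and $\theta T=\|\lambda\|_1/(2qr)$. By Lemma 2, for large $q$,

$$\log\mathbb Ee^{\theta T}\le\frac{CS(\ell+1)q^\ell}{qr}=\frac{2CS(\ell+1)L}q\,\theta\le\frac\theta4.$$

On this event, (10) gives $|P_1(\lambda)-F(z)|\le3e^{\theta T/2}\le3e^{-\theta/2}e^{\theta T}$. The event therefore contributes at most $3e^{-\theta/4}\le3e^{-10}$ to the error.

*(ii) $T\le1$, and some $(s,\mathbf b)$ with $z_s(\mathbf b)=0$ has $\lambda_{s,u,\mathbf b}\ne0$ for every $u$.* This event has probability at most $Sq^\ell(C/q)^{\ell+1}=O(1/q)$, and the error on it is at most $3$.

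*(iii) The remaining event.* Every $\mathbf b$ with $z_s(\mathbf b)=0$ is absent from some list $(s,u)$. Every $\mathbf b$ with $z_s(\mathbf b)=1$ has $\lambda_{s,u,\mathbf b}\ge1$, so it is absent from a given list $(s,u)$ with probability at most $e^{-L}=q^{-\ell-1}$. By (8), $F'(z')=F(z)$ except with probability $S(\ell+1)/q$. Hence $|P_1(\lambda)-F(z)|\le1/10+O(1/q)$.

The total error is below $1/3$ for large $q$, uniformly in $z$. This proves (9). ∎

To prove Theorem 6, start with a single scope of size $\ell_0=2^t$. The corresponding function is nonconstant, so its approximate degree is at least $1$. Apply Lemma 3 $t$ times.

After $i$ steps, the arity is $\ell_i=\ell_0+2i$, and the approximate degree is at least $q^{\ell_i-b_i-o(1)}$, where

$$b_0=2^t,\qquad b_{i+1}=2+b_i/2.$$

Thus $b_t=4+(2^t-4)/2^t<5$, which gives the degree bound.

The final arity satisfies $\ell=2^t+2t\le2^{t+1}$. Each step multiplies the number of scopes by at most $\ell^2$. Hence $H\le\ell S\le\ell^{2t+1}\le2^{(t+1)(2t+1)}$. ∎

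### B.2 Proof of Theorem 7

Index the coordinates of $\mathbb R^h$ by $0,1,\dots,H$, and write $F=F_{\Pi,q}$. Put $Q=q+1$, $R=HQ$ and $\chi(u)=e^{2\pi\mathrm iu}$. Extend each table $z_s$ to $\{0,\dots,q\}^{I_s}$ by giving it the value $0$ on every tuple that contains a zero.

For $b\in\{0,\dots,q\}$, define the Fejér kernel

$$K_b(v)=\Big|\frac1Q\sum_{j=0}^{Q-1}\chi\big(j(v-b/Q)\big)\Big|^2=\sum_{|j|<Q}\frac{Q-|j|}{Q^2}\,\chi\big(j(v-b/Q)\big).$$

These functions are nonnegative, sum to one, and satisfy $K_b(a/Q)=\mathbf 1\{a=b\}$ for $a\in\{0,\dots,q\}$. Each has an extremum at $0$, so $K_b'(0)=0$. For $\mathbf v\in\mathbb R^H$, let

$$V_z(\mathbf v)=\sum_{s=1}^S\sum_{\mathbf b}z_s(\mathbf b)\prod_{i\in I_s}K_{b_i}(v_i).$$

This is the expected number of satisfied tables when the $a_i$ are independent with $\mathbb P(a_i=b)=K_b(v_i)$. Therefore:

- $V_z\le S-1+F(z)$ everywhere;
- if $F(z)=1$, then $V_z(\mathbf v)=S$ for some $\mathbf v\in[0,1]^H$;
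- $V_z(\mathbf 0)=0$ and $\nabla V_z(\mathbf 0)=\mathbf 0$.

**Lemma 4.** *There is a family $\rho_z$ of degree $2$ of probability measures on the unit ball of $\mathbb R^h$ such that, for all $\mathbf v\in[-1,1]^H$,*

$$\mathcal A(\rho_z-\rho_0)(1,\mathbf v)=\varepsilon V_z(\mathbf v),\qquad\varepsilon=\frac{Q^{-\ell/2}}{4\pi^2R^2hS}.$$

*Here $\rho_0$ corresponds to the all-zero input.*

*Proof.* Draw $s$ uniformly from $[S]$. Draw $\boldsymbol\xi\in\mathbb Z^H$ with $\xi_i=0$ outside $I_s$, and with independent coordinates in $I_s$ satisfying $\mathbb P(\xi_i=j)=(Q-|j|)/Q^2$ for $|j|<Q$. Put

$$\zeta=Q^{-\ell/2}\sum_{\mathbf b\in\{0,\dots,q\}^{I_s}}(2z_s(\mathbf b)-1)\,\chi(-\boldsymbol\xi_{I_s}^T\mathbf b/Q).$$

Given $s$, the vector $\boldsymbol\xi_{I_s}$ is uniform modulo $Q$. Parseval's identity and the expansion of $K_b$ give

$$\mathbb E|\zeta|^2=1,\qquad\mathbb E\big[\zeta\,\chi(\boldsymbol\xi^T\mathbf v)\big]=\frac{Q^{-\ell/2}}S\big(2V_z(\mathbf v)-S\big).\tag{11}$$

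Let $\boldsymbol\xi^{(0)}=\boldsymbol\xi$, and let $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(H)}$ be the columns of $(HQ^2\mathbf I-\boldsymbol\xi\boldsymbol\xi^T)^{1/2}$. All these vectors have norm at most $\sqrt HQ$, and

$$\sum_{j=0}^H(\mathbf v^T\boldsymbol\xi^{(j)})^2=HQ^2\|\mathbf v\|^2.\tag{12}$$

Independently, draw $j$ uniformly from $\{0,\dots,H\}$ and $t$ uniformly from $[-R,R]$. Define

$$\mathbf X=\frac{(-t,\boldsymbol\xi^{(j)})}{2R},\qquad\omega_z=\frac{1+|\zeta|^2}2-\mathbf 1\{j=0\}\operatorname{Re}\big(\zeta\chi(t)\big),$$

and let $\rho_z(E)=\mathbb E[\omega_z\mathbf 1\{\mathbf X\in E\}]$.

When $j=0$ we have $\omega_z=\frac12|1-\zeta\chi(t)|^2$, so $\omega_z\ge0$ in all cases. Also $\mathbb E\omega_z=1$, by (11) and $\mathbb E\chi(t)=0$. Since $\|\mathbf X\|\le1$, $\rho_z$ is a probability measure on the unit ball. The law of $(s,\boldsymbol\xi,j,t)$ does not depend on $z$, and $\omega_z$ is quadratic in $z$. So the family has degree $2$.

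For $|u|\le R$ we have

$$\mathbb E_t|u-t|=\frac{R^2+u^2}{2R},\qquad\mathbb E_t\big[|u-t|\chi(t)\big]=\frac{1+2\pi\mathrm iu-\chi(u)}{4\pi^2R}.\tag{13}$$

To check the second identity, note that both sides have second derivative $\chi(u)/R$. Since $R$ is an integer, both sides and their first derivatives vanish at $u=0$.

For $\mathbf v\in[-1,1]^H$, we can apply (13) with $u=\mathbf v^T\boldsymbol\xi^{(j)}$. By (11) and (12), the first term of $\omega_z$ contributes

$$\frac1{4R^2}\Big(R^2+\frac{HQ^2\|\mathbf v\|^2}h\Big)$$

to $\mathcal A\rho_z(1,\mathbf v)$. This does not depend on $z$.

The second term of $\omega_z$ contributes

$$\frac1{8\pi^2R^2h}\operatorname{Re}\mathbb E\Big[\zeta\big(\chi(\boldsymbol\xi^T\mathbf v)-1-2\pi\mathrm i\,\boldsymbol\xi^T\mathbf v\big)\Big].$$

By (11), this equals $\varepsilon\big(V_z(\mathbf v)-V_z(\mathbf 0)-\mathbf v^T\nabla V_z(\mathbf 0)\big)=\varepsilon V_z(\mathbf v)$. Since $V_0\equiv0$, the lemma follows. ∎

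**Controlling all weight vectors.** Lemma 4 covers only the cone in which $|w_i|\le|w_0|$ for all $i$. We add a penalty outside this cone, and define

$$\Psi_z(\mathbf w)=\mathcal A(\rho_z-\rho_0)(\mathbf w)-\varepsilon(S-1)|w_0|-2\sum_{i=1}^H(|w_i|-|w_0|)_+.$$

Let $\mathbf w'$ be obtained from $\mathbf w$ by clipping each $w_i$ to $[-|w_0|,|w_0|]$. The function $\mathcal A(\rho_z-\rho_0)$ is $2$-Lipschitz, and $\|\mathbf w-\mathbf w'\|\le\sum_i(|w_i|-|w_0|)_+$. Hence $\Psi_z(\mathbf w)\le\Psi_z(\mathbf w')$.

Writing $\mathbf w'=w_0(1,\mathbf v)$ with $\mathbf v\in[-1,1]^H$, we obtain

$$\Psi_z(\mathbf w)\le\varepsilon|w_0|\big(V_z(\mathbf v)-S+1\big)\le\varepsilon|w_0|F(z).$$

We always have $\Psi_z(\mathbf e_0)=-\varepsilon(S-1)$. If $F(z)=1$, then $\Psi_z(1,\mathbf v)=\varepsilon$ for some $\mathbf v\in[0,1]^H$, and $\|(1,\mathbf v)\|_*\le h$. Therefore $\psi_z=\max_{\|\mathbf w\|_*=1}\Psi_z(\mathbf w)$ satisfies

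$$\psi_z/\varepsilon\in[-S,0]\ \text{ if }F(z)=0,\qquad\psi_z/\varepsilon\in[1/h,1]\ \text{ if }F(z)=1.\tag{14}$$

**Constructing the distributions.** Since $|w_0+w_i|+|w_0-w_i|=2\max\{|w_0|,|w_i|\}$, we have $\Psi_z=\mathcal A(\alpha_z-\beta)$, where

$$\alpha_z=\rho_z+2H\delta_{\mathbf e_0},\qquad\beta=\rho_0+\varepsilon(S-1)\delta_{\mathbf e_0}+2\sum_{i=1}^H\big(\delta_{(\mathbf e_0+\mathbf e_i)/2}+\delta_{(\mathbf e_0-\mathbf e_i)/2}\big).$$

These are positive measures on the unit ball. Their masses do not depend on $z$ and are at most $4h$, because $\varepsilon S\le1$.

Choose a probability measure $\kappa$ on the unit ball with $\mathcal A\kappa(\mathbf w)=\|\mathbf w\|_*/h$, as follows.

- For $\mathcal W_{1,\infty}$, take the uniform measure on $\{\mathbf e_0,\dots,\mathbf e_H\}$.
- For $\mathcal W_F$, take the uniform measure on a centered sphere of suitable radius. The radius is at most one, since $\mathbb E|x_0|\ge\mathbb Ex_0^2=1/h$ on the unit sphere.

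Put $\tau=1/(16h^2)$. Let $\mu_z$ and $\nu$ be the symmetrizations of $\frac12\kappa+\tau\alpha_z$ and $\tau\beta$, respectively, each completed to a probability measure by an atom at the origin. The family $\mu_z$ has degree $2$.

The quantity $\Delta$ in Theorem 5 is

$$\Delta=\frac1{4h}+\frac\tau2\psi_z\ge\frac1{4h}-\frac\tau2\ge\frac1{8h}.$$

For $\|\mathbf w\|_*=1$, we have $\mathbb E_\nu(\mathbf w^T\mathbf x)_+\le\frac\tau2\cdot4h=\frac1{8h}$. So Theorem 5 applies and gives $d_{\mathcal F_{nn}}(\mu_z,\nu)=\Delta$.

By (14), Theorem 7 holds with $\gamma_0=1/(4h)$ and $\gamma=\tau\varepsilon/2\ge c_\Pi q^{-(\ell+4)/2}$. ∎

### B.3 The Bound in Moderate Dimension

Let $\Pi$ have a single scope of size $\ell$. Then $F_{\Pi,q}$ is the OR of $q^\ell$ bits, whose approximate degree is $\Theta(q^{\ell/2})$ [17].

One application of Lemma 3 gives a pattern of arity $\ell+2$, with $H+1=(\ell+1)(\ell+2)$ and approximate degree at least $q^{3\ell/4-o(1)}$. The margin in Theorem 7 is at least of order $q^{-(\ell+6)/2}$.

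Inequality (4) then fails for a suitable $q=k^{4/(3\ell)+o(1)}$. Hence the minimax bias is at least $\Gamma Mk^{-2/3-4/\ell-o(1)}$. The two examples in Section 3.3 take $\ell=13$ and $\ell=49$.

## Appendix C. Proofs of Theorems 3 and 4

Both proofs combine Jackson smoothing [10] with the unbiased estimation of polynomials [11].

**Lemma 5.** *Let $g_1,\dots,g_J:\mathbb R^h\to[0,1]$ be measurable, and put $p_j=\mathbb E_\mu g_j$ and $p'_j=\mathbb E_\nu g_j$. Let $G$ be continuous on $[0,1]^{2J}$, and let $D_1,\dots,D_J\ge0$ be integers. Then some estimator using $\sum_jD_j$ samples from each distribution has expectation $\mathbb EG(\tilde{\mathbf p},\tilde{\mathbf p}')$ for all $\mu,\nu$. Here*

$$\tilde p_j=p_j+\sqrt{p_j(1-p_j)}\,\sin\phi_j+\big(\tfrac12-p_j\big)(1-\cos\phi_j),\tag{15}$$

*and $\tilde p'_j$ is defined in the same way from $p'_j$ and $\phi'_j$. All the angles are independent and symmetric, with $\mathbb E\phi_j^2=\mathbb E\phi_j'^2\le C(D_j+1)^{-2}$.*

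*Proof.* Give $\phi_j$ and $\phi'_j$ the Jackson density on $[-\pi,\pi]$, which is proportional to $(\sin(r\phi/2)/\sin(\phi/2))^4$ with $r=\lfloor D_j/2\rfloor+1$. This is an even trigonometric polynomial of degree at most $D_j$, and it has the stated second moment.

Write $p_j=(1-\cos\theta_j)/2$ with $\theta_j\in[0,\pi]$. Then (15) says that $\tilde p_j=(1-\cos(\theta_j+\phi_j))/2$. So $\mathbb EG(\tilde{\mathbf p},\tilde{\mathbf p}')$ is a convolution with the Jackson densities, and it is an even trigonometric polynomial of degree at most $D_j$ in $\theta_j$. It is therefore a polynomial of degree at most $D_j$ in $p_j$, and likewise in $p'_j$.

A monomial $p_{j_1}\cdots p_{j_r}$ is estimated without bias by $g_{j_1}(\mathbf x_1)\cdots g_{j_r}(\mathbf x_r)$. Apply this to both samples and to every monomial. ∎

### C.1 Proof of Theorem 3

The distance is bounded on $\mathcal P$, so we may assume that $k$ is large. We make two preliminary reductions.

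First, let $R=C\sqrt{\log k}$, and move every sample outside $[-R,R]^h$ to the origin. The networks are uniformly Lipschitz and the distributions are sub-Gaussian, so this changes the distance by $O(1/k)$. We now write $\mu,\nu$ for the modified distributions.

Second, on this cube every network is bounded by $CR$ and is $CR$-Lipschitz in its parameters. We can therefore replace $\mathcal F_{nn}$ by a finite subclass $\mathcal F_0$ with $\log|\mathcal F_0|\le C\log k$, at a further cost of $O(1/k)$.

Divide the cube into $J=\lfloor k^{1/(2h+2)}\rfloor^h$ equal cells, with centers $\mathbf c_j$ and indicators $g_j$. For $f\in\mathcal F_0$, the residual $f^\circ=f-\sum_jf(\mathbf c_j)g_j$ satisfies $|f^\circ|\le CRk^{-1/(2h+2)}$ on the cube.

Let $k'=\lfloor k/2\rfloor$. Use $k'$ samples from each distribution to form the empirical estimate $\hat r(f)$ of $r(f)=\mathbb E_\mu f^\circ-\mathbb E_\nu f^\circ$. Put

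$$G(\mathbf p,\mathbf p')=\max_{f\in\mathcal F_0}\Big|\hat r(f)+\sum_{j=1}^J(p_j-p'_j)f(\mathbf c_j)\Big|.$$

At the true cell probabilities, Hoeffding's maximal inequality gives

$$\mathbb E\big|G(\mathbf p,\mathbf p')-d_{\mathcal F_0}(\mu,\nu)\big|\le\mathbb E\max_{f\in\mathcal F_0}|\hat r(f)-r(f)|\le CR\,k^{-\frac1{2h+2}}\sqrt{\frac{\log k}k}.\tag{16}$$

Condition on these samples, and apply Lemma 5 to $G$ on the remaining samples, with $D_j=\lfloor k'/J\rfloor$. This defines our estimator.

To bound the smoothing error, we use (15). Given the $|\phi_j|$, the sine terms have independent uniform signs, so the maximal inequality applies to them. We bound the cosine terms by $1-\cos\phi\le\phi^2/2$. Since $\sum_jp_j=1$ and $\mathbb E\phi_j^2\le CJ^2/k^2$, we obtain

$$\mathbb E\max_{f\in\mathcal F_0}\Big|\sum_j(\tilde p_j-p_j)f(\mathbf c_j)\Big|\le CR\Big(\frac Jk\sqrt{\log k}+\frac{J^3}{k^2}\Big).\tag{17}$$

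The same bound holds for $\mathbf p'$. Finally, $J^2\le k$ and $J/k\le k^{-1/2-1/(2h+2)}$. Adding (16), the two bounds (17), and the $O(1/k)$ terms proves the theorem. ∎

### C.2 Proof of Theorem 4

**Upper bound.** The network output is jointly real analytic in the parameters and the input. It therefore has a bounded holomorphic extension to a complex neighborhood of the compact set $\mathcal W\times[-\Gamma,\Gamma]^h$, where $\mathcal W$ is the parameter set.

Let $T_\alpha$, for $\alpha\in\mathbb Z_{\ge0}^h$, be the tensor Chebyshev polynomials scaled to this cube. Cauchy's estimate on a product of Bernstein ellipses gives a number $\varrho\in(0,1)$ such that, for all $f\in\mathcal F_{nn}$,

$$f=\sum_\alpha c_\alpha(f)T_\alpha,\qquad|c_\alpha(f)|\le C\varrho^{2|\alpha|}.$$

Put $D_\alpha=\lfloor k(1-\varrho)^h\varrho^{|\alpha|}\rfloor$, so that $\sum_\alpha D_\alpha\le k$. Apply Lemma 5 to the finitely many $\alpha$ with $D_\alpha\ge1$, taking $g_\alpha=(1+T_\alpha)/2$ on the cube and

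$$G(\mathbf p,\mathbf p')=\sup_{f\in\mathcal F_{nn}}\Big|2\sum_{\alpha:D_\alpha\ge1}c_\alpha(f)(p_\alpha-p'_\alpha)\Big|.$$

By (15), $\mathbb E|\tilde p_\alpha-p_\alpha|\le C/(D_\alpha+1)$. The omitted terms have $D_\alpha=0$, and each contributes at most $C\varrho^{2|\alpha|}$. So the bias is at most

$$C\sum_\alpha\frac{\varrho^{2|\alpha|}}{D_\alpha+1}\le\frac C{k(1-\varrho)^h}\sum_\alpha\varrho^{|\alpha|}=O(1/k).$$

**Lower bound.** Choose points $\mathbf x,\mathbf x'$ in the ball with $a=\sup_f|f(\mathbf x)-f(\mathbf x')|>0$. For $t\in[-1,1]$, let

$$\mu_t=\frac{1+t}2\delta_{\mathbf x}+\frac{1-t}2\delta_{\mathbf x'},\qquad\nu=\mu_0.$$

Then $d_{\mathcal F_{nn}}(\mu_t,\nu)=a|t|/2$, whereas $\mathbb E_{\mu_t,\nu}\hat d$ is a polynomial of degree at most $k$ in $t$. By Bernstein's theorem (see [10]), every polynomial of degree at most $k$ differs from $|t|$ by at least $c/k$ somewhere on $[-1,1]$. The bias is therefore at least $ca/(2k)$. ∎
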